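# Capacitated transit equilibria with loading priorities: a short existence proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamdouch, Marcotte and Nguyen stated that a strategic equilibrium exists in every acyclic transit network with rigid capacities and priority for passengers on board. We show that this is false as printed, and give a short proof of corrected statements. The proof applies Brouwer's theorem once, to the flows together with the queue positions at which vehicles close, and requires no continuity of the loading. It yields the original conclusion whenever best responses can be obtained by sorting the outgoing arcs, as those authors take for granted. The conclusion also holds in every network of their model after either of two amendments: preference lists may depend on the incoming arc, or the access probability of a null flow to an exactly full vehicle is determined at equilibrium. For the unamended model, we give a five-node network without equilibrium.

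**Key words.** transit assignment – strategy – rigid capacities – priorities – cutoffs – fixed points

## 1. Introduction

A passenger who may find a vehicle full needs a contingency plan. In the model of Marcotte and Nguyen [12], developed by Marcotte, Nguyen and Schoeb [13], this plan is a *strategy*, which ranks the outgoing arcs at each node. Passengers queue in random order and take the first listed arc that has room. Hamdouch, Marcotte and Nguyen [9] gave priority to those who stay on board, which makes the expected costs discontinuous. Their main result, Theorem 2 of [9], asserts that the associated variational inequality nevertheless has a solution. Its proof, the only one we know for this model, has three stages: a continuity analysis of the loading, whose details are left to the thesis [7], a semicontinuity argument, and Ky Fan's inequality.

The model was extended to timetables by Hamdouch and Lawphongpanich [8]; we do not examine that extension. A different notion of equilibrium under priorities, based on paths, goes back to Nguyen, Pallottino and Malucelli [14]. Existence results of that kind are due to Harks et al. [10] and, through a complementarity formulation, to Feng et al. [6].

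Our main device comes from the theory of matching. The loading at a node is the simultaneous eating procedure of Bogomolnaia and Moulin [4], which Che and Kojima [5] describe by the dates at which goods run out. Market-clearing cutoffs, with lotteries or priorities, appear in Abdulkadiroğlu, Che and Yasuda [1], Azevedo and Leshno [3], and Agarwal and Somaini [2]. In transit assignment, failure-to-board probabilities were used as variables by Kurauchi, Bell and Schmöcker [11]. We take the cutoffs as unknowns alongside the flows, so that every function in the fixed point problem is explicit and continuous.

We do not prove Theorem 2 of [9] as printed, because it is false (Proposition 2). In the setting of [9], which has an acyclic network and an escape route in every strategy, we prove the following, without any nondegeneracy assumption.

- There is always a flow at which no strategy with lists sorted by expected remaining cost is cheaper than a strategy in use (Theorem 1(i)). Section 5 of [9] asserts that sorting produces best responses. Wherever that assertion is valid, this flow solves the original variational inequality.
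- The same flow is an equilibrium if the indeterminate access probabilities $0/0$ are chosen suitably instead of being set to zero (Theorem 1(ii)). This amendment is in the spirit of the endogenous sharing rules of Simon and Zame [15].
- With the original loading, an equilibrium exists if all strategies whose lists may depend on the incoming arc are allowed (Corollary 1).
- With nothing amended, there are approximate equilibria of any accuracy (Proposition 1).

Section 2 shows the difficulty on an example, and Section 3 defines the model. Section 4 contains the whole existence proof, and Section 5 draws its consequences. Section 6 completes the counterexample.

## 2. A small priority network

Consider the network of Table 1. It has three bus lines, $(f)$, $(g,h)$ and $(k)$, and walking arcs $w_{ij}$ from $i$ to $j$. The demands are $d_{15}=1$ and $d_{23}=d_{45}=40$.

**Table 1.** Network data

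| arc | $f$ | $g$ | $h$ | $k$ | $w_{12}$ | $w_{13}$ | $w_{24}$ | $w_{23},w_{34},w_{45}$ |
|---|---|---|---|---|---|---|---|---|
| nodes | 2→3 | 3→4 | 4→5 | 4→5 | 1→2 | 1→3 | 2→4 | as indexed |
| cost | 0 | 0 | 8 | 0 | 0 | 3 | 0 | 24 |
| capacity | 20 | 1 | 1 | 20 | ∞ | ∞ | ∞ | ∞ |

Let the users of the pairs $(2,3)$ and $(4,5)$ adopt the lists $[f,w_{23}]$ and $[k,h,w_{45}]$. For the pair $(1,5)$, put flows $1-\epsilon$ and $\epsilon$ on the two strategies of Table 2.

**Table 2.** Two strategies for the pair $(1,5)$

| node | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $s_1$ | $[w_{13}]$ | $[f,w_{24}]$ | $[g,w_{34}]$ | $[h,k,w_{45}]$ |
| $s_2$ | $[w_{12}]$ | $[f,w_{24}]$ | $[g,w_{34}]$ | $[h,k,w_{45}]$ |

Strategy $s_1$ always costs 11. When $\epsilon=0$, a user of $s_2$ boards $f$ with probability $1/2$, and then rides $g$ and $h$ for a cost of 8. Otherwise he walks to node 4, finds $h$ full, and pays 0 or 24 with equal probabilities. Thus $s_2$ costs 10.

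When $\epsilon$ is small and positive, the users of $s_2$ who walk to node 4 leave some room on $h$. The first half of the queue at that node now boards $h$ in place of the cheaper $k$, and the cost of $s_2$ tends to $\frac12\cdot 8+\frac12\cdot 16=12$ as $\epsilon\downarrow0$. So $s_2$ is attractive when unused, and ceases to be so as soon as it is used.

This locates the error in [9]. The proof there deduces the lower semicontinuity of $x\mapsto\langle C(x),x-y\rangle$ from that of the cost vector $C$, although $x-y$ has components of both signs. If $y$ is the flow corresponding to $\epsilon=1$, this function equals $1$ at $\epsilon=0$ and tends to $-1$ as $\epsilon\downarrow 0$.

## 3. The loading process

We use the following notation.

| | |
|---|---|
| $G=(N,A)$ | finite acyclic network |
| $c_a$, $u_a$ | cost and capacity of arc $a$, with $0<u_a\le\infty$ |
| $d_{qr}>0$ | demand from $q$ to $r$ |
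| $S_{qr}$ | nonempty finite set of admissible strategies of the pair $(q,r)$ |
| $X$ | set of vectors $x\ge0$ such that $\sum_{s\in S_{qr}}x_s=d_{qr}$ for every pair |
| $C^s(x)$ | expected cost of strategy $s$ under the flow $x$ |

Arcs of infinite capacity are *walking arcs*. Transit lines are arc-disjoint paths, each with a constant finite capacity. Let $N_r$ be the set of nodes from which $r$ can be reached on foot, and assume $q\in N_r$ for every pair $(q,r)$.

A *nodal strategy* for $(q,r)$ assigns to each $j\in N_r\setminus\{r\}$ an ordered list of arcs from $j$ into $N_r$. Each list contains a walking arc, which provides the escape route. These are the strategies of [9]. In an *extended strategy*, the list at $j$ may also depend on the arc by which the user enters $j$. The sets $S_{qr}$ may contain strategies of either kind.

A strategy $s$ is *used* if $x_s>0$. A vector $x\in X$ is an *equilibrium* if it solves VI$(C,X)$, that is,
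$$\langle C(x),x-y\rangle\le0\qquad\forall y\in X. \tag{1}$$
Equivalently, every used strategy is cheapest for its pair.

A user has *priority* at a node if his incoming arc and the first arc of his list are consecutive arcs of a line. At each node he draws, independently of the past, a *position* $\theta$. It is uniform on $[0,1)$ if he has priority, and uniform on $[1,2)$ otherwise.

The loading visits the nodes in topological order and serves the positions in increasing order. Each user takes the first arc of his list that is not yet full. Between two successive saturations, all flows of a class thus send the same fraction of their volume to their first remaining choice. This is one pass of the **while** loop of procedure PCAPLOAD in [9].

Let $T_a(x)$ be the position at which $a$ becomes full, with $T_a(x)=2$ if it never does. A user at position $\theta$ can take $a$ exactly when $\theta<T_a(x)$. The same rule defines the cost of unused strategies. It agrees with the conventions of [9, Sections 3 and 5], under which a null flow keeps its priority on board and is refused by a saturated arc.

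The priority flow for an arc comes from the preceding arc of its line and so cannot exceed its capacity. Hence $T_a(x)\ge1$, and users with priority are never refused. We call $a$ *degenerate* at $x$ if $T_a(x)=1$, that is, if the priority flow fills it exactly.

We now detach the closing positions from the flow. Let
$$B=\{t\in[0,2]^A:\ t_a=2\text{ for every walking arc }a\}.$$
Under $t\in B$, an arc $a$ is *open* at position $\theta$ if $\theta<t_a$. Each user takes the first open arc of his list, regardless of capacities. Let $p^s_a(t)$ be the probability that a user of $s$ traverses $a$, and set
$$\gamma^s(t)=\sum_a c_a\,p^s_a(t),\qquad v_a(x,t)=\sum_s x_s\,p_a^s(t).$$
Then $C(x)=\gamma(T(x))$.

A user with list $[a_1,\dots,a_n]$ takes $a_i$ exactly when his position lies in $[\max_{m<i}t_{a_m},\,t_{a_i})$, an empty maximum being 0. The probability of this event is continuous in $t$, and $p_a^s$ is a finite sum of products of such probabilities. Therefore **$\gamma$ and $v$ are continuous**.

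Finally, route $x$ under $t$, and let $F_a(\theta)$ be the flow that enters $a$ from positions below $\theta$. This function is continuous and nondecreasing, and equals $v_a(x,t)$ on $[t_a,2]$. Let $\tau_a(x,t)$ be the least $\theta$ with $F_a(\theta)=u_a$, or 2 if there is none. The loading rule says that $T(x)$ solves
$$\tau(x,t)=t. \tag{2}$$

It is the only solution. Given two distinct solutions $t$ and $t'$, consider the first node, in topological order, at which they differ on an outgoing arc. The flows entering that node are the same for both. Among its outgoing arcs on which they differ, choose $a$ with $\min\{t_a,t'_a\}$ least, say $t_a<t'_a$. At positions below $t_a$ the same outgoing arcs are open under both vectors. So $F_a(t_a)=u_a$ under both, which gives $t'_a\le t_a$, a contradiction.

## 4. Existence of an equilibrium

We first find an equilibrium for the continuous costs $\gamma$, and then compare it with the actual loading. The only outside result needed is Brouwer's theorem: a continuous map of a nonempty compact convex subset of $\mathbb R^n$ into itself has a fixed point.

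### 4.1. Clearing vectors

Say that $t\in B$ *clears* $x$ if, for every capacitated arc $a$,
$$v_a(x,t)\le u_a,\quad\text{with equality if }t_a<2 .$$

**Lemma 1.** *Let $K\subseteq X$ be nonempty, compact and convex. There exist $x\in K$ and $t\in B$ such that $t$ clears $x$ and $\langle\gamma(t),x-y\rangle\le0$ for all $y\in K$.*

*Proof.* Take a fixed point of the continuous map of $K\times B$ into itself given by
$$x\mapsto \operatorname{proj}_K\big(x-\gamma(t)\big),\qquad t_a\mapsto\operatorname{proj}_{[0,2]}\big(t_a+u_a-v_a(x,t)\big)\quad(u_a<\infty).$$
The inequality is the optimality condition of the first projection. If $v_a<u_a$, the second projection forces $t_a=2$. If $v_a>u_a$, it forces $t_a=0$; then nobody takes $a$, which is absurd. ∎

**Lemma 2.** *Suppose that $t$ clears $x$. Then $T(x)\le t$, and every used strategy is routed in the same way under $t$ and under $T(x)$. Moreover, $T_a(x)=t_a$ unless $a$ is degenerate.*

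*Proof.* Put $t'=\tau(x,t)$. If $t_a<2$ then $F_a(t_a)=u_a$, so $t'\le t$. Since $F_a\le u_a$, no flow enters $a$ from positions in $[t'_a,t_a)$.

Keep all random draws fixed and replace $t$ by $t'$. A trip changes only if, under $t$, it enters some arc $a$ from a position in $[t'_a,t_a)$. For a used strategy, this has probability zero. So the used strategies are routed as before, the functions $F_a$ are unchanged, and $t'$ solves (2). Hence $t'=T(x)$.

Suppose now that $1<t'_a<t_a$. Since $F_a(1)<F_a(t'_a)$, some positive flow without priority chooses $a$, under $t$, at a position below $t'_a$. It also chooses $a$ throughout $[t'_a,t_a)$, because the arcs that precede $a$ in its list stay closed. But no flow enters $a$ from these positions, a contradiction. ∎

### 4.2. Sincere strategies

It remains to deal with unused strategies. The *label* $\ell^s_a(t)$ is $c_a$ plus the expected remaining cost, under $t$, of a user of $s$ who has just traversed $a$.

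We call $s$ *sincere* at $x$ if a refusal never helps its users. Precisely, whenever a user of $s$ obtains an arc $b$ under $T(x)$, at any node, from any incoming arc and at any position of his class, every arc $a$ that precedes $b$ in his list satisfies
$$\ell^s_a(T(x))\le\ell^s_b(T(x)).$$
In particular, a strategy whose lists are sorted by increasing label is sincere. The procedure of [9, Section 5] returns such a strategy.

**Lemma 3.** *If $s$ is sincere at $x$, and $t\in B$ satisfies $t\ge T(x)$, then $\gamma^s(t)\le C^s(x)$.*

*Proof.* Write $T=T(x)$. We show, in reverse topological order, that the expected remaining cost of a user at node $j$ is no larger under $t$ than under $T$, however he entered $j$. This is trivial at the destination.

At any other node, his list and class are the same under both vectors. Fix his position, and let him take $a$ under $t$ and $b$ under $T$. Since $b$ is also open under $t$, the arc $a$ equals or precedes $b$. The induction hypothesis and sincerity give
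$$\ell^s_a(t)\le\ell^s_a(T)\le\ell^s_b(T).$$
Averaging over the position completes the induction. At the origin we obtain the lemma. ∎

**Theorem 1.** *For any network, demands and admissible sets as in Section 3, there exists $x^*\in X$ with the following properties.*

*(i) If $s$ is used, and $\sigma$ is an admissible strategy of the same pair that is sincere at $x^*$, then $C^s(x^*)\le C^\sigma(x^*)$.*

*(ii) There is a vector $t\in B$ that agrees with $T(x^*)$ on every nondegenerate arc, routes every used strategy as $T(x^*)$ does, and satisfies $\langle\gamma(t),x^*-y\rangle\le0$ for all $y\in X$.*

*Proof.* Take $(x^*,t)$ from Lemma 1 with $K=X$. Lemma 2 gives (ii). For (i), Lemmas 2, 1 and 3 give in turn
$$C^s(x^*)=\gamma^s(t)\le\gamma^\sigma(t)\le C^\sigma(x^*). \qquad ∎$$

In (ii), the arc flows and the costs of all used strategies are those of [9]. The only change is that a null flow may have access to an arc of zero residual capacity.

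## 5. Optimal strategies and the variational inequality

We now return to (1), with the cost mapping $C$ unchanged.

**Corollary 1.** *VI$(C,X)$ has a solution in each of the following cases.*

*(a) At every $x\in X$, each pair has a cheapest admissible strategy that is sincere. This holds in particular if a best response can always be obtained by sorting.*

*(b) All extended strategies are admissible.*

*(c) All nodal strategies are admissible and, at each intermediate node of a line, the next arc of that line is the only capacitated outgoing arc.*

*(d) No user has priority, the admissible sets being arbitrary.*

*Proof.* Case (a) follows from Theorem 1(i). Case (d) follows from Theorem 1(ii), since no arc is degenerate. We reduce (b) and (c) to (a).

Fix $x$ and a destination $r$. In reverse topological order, we construct lists that minimize, among all extended strategies, the remaining cost under $T(x)$ for every way of entering a node. At node $j$, the labels of the arcs from $j$ into $N_r$ are already minimal. Let $E$ list these arcs by increasing label, and consider a user at $j$.

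The list $E$ is at least as good for him as any list that gives him no priority. Indeed, if $E$ gives him no priority, it selects the least open label at every position. If it gives him priority, it selects the least label of all.

Any list that gives him priority begins with the next arc $a$ of his line, and yields the label of $a$. Hence an optimal list is either $E$, or $E$ with $a$ moved to the front. Both satisfy the sincerity condition, the latter because he is never refused. This proves (b).

In case (c), for a user who could stay on board, $E$ begins either with $a$ or with a walking arc. Either way he obtains the least label. So $E$ is optimal for every way of entering $j$, and the strategy constructed is nodal. ∎

Case (d) recovers the existence result of [9, Section 4.1], without the continuity analysis used there. In general, the following statement holds.

**Proposition 1.** *For arbitrary admissible sets and every $\epsilon>0$, there exists $x\in X$ such that $\langle C(x),x-y\rangle\le\epsilon$ for all $y\in X$.*

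*Proof.* Fix a strictly positive $x^0\in X$ and $0<\delta<1$. Apply Lemma 1 to $K=(1-\delta)X+\delta x^0$. Every strategy is used, so $C(x)=\gamma(t)$ by Lemma 2. Testing against $(1-\delta)y+\delta x^0$ gives
$$\langle C(x),x-y\rangle\le\delta\,\langle\gamma(t),x^0-y\rangle .$$
Since $\gamma$ and $X$ are bounded, the right-hand side is at most $\epsilon$ for all $y\in X$ once $\delta$ is small enough. ∎

## 6. A network without equilibrium

With nodal strategies, passengers on board must share their list with passengers who arrive on foot. This is why $s_2$ in Section 2 is profitable at $\epsilon=0$ without being sincere. We now check that no other strategy restores equilibrium.

**Proposition 2.** *In the network of Table 1, with the demands of Section 2 and with all nodal strategies as the admissible ones, VI$(C,X)$ has no solution.*

*Proof.* Suppose that $x$ is an equilibrium. Let $\pi_a=T_a(x)-1$ be the fraction of the queue without priority for which $a$ is open.

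Users of the pairs $(2,3)$ and $(4,5)$ travel a single arc, without priority. By sorting their lists, they can obtain the cheapest open arc at every position, so at equilibrium they do so at almost every position. In particular they do not walk while a bus is open, and do not take $h$ while $k$ is open. The capacities then give
$$\pi_f\le\tfrac12,\qquad \max\{\pi_h,\pi_k\}\le\tfrac{21}{40}. \tag{3}$$
Consequently, a user without priority at node 4 pays on average at least $24\cdot\frac{19}{40}=11.4$ from there on.

Only the unit demand of the pair $(1,5)$ can use $g$, so $g$ is open at every position and $s_1$ costs 11. A used strategy of this pair therefore costs at most 11. All its trips pass through node 4, so it must obtain priority there with positive probability. Its list at node 4 thus begins with $h$, and its users pay on average at least 8 from that node on, however they arrive.

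*Case 1: no used strategy of $(1,5)$ takes $w_{12}$.* The whole unit then takes $w_{13}$, then $g$ (since $w_{34}$ is too costly), then $h$, at a cost of 11. Hence $\pi_h=0$ and $\pi_f=\pi_k=\frac12$. As in Section 2, $s_2$ costs 10, a contradiction.

*Case 2: some used strategy $\sigma$ takes $w_{12}$.* By (3), with probability at least $\frac12$ its user takes the first walking arc of his list at node 2. That arc is $w_{24}$, since $w_{23}$ would make the expected cost at least 12. So the priority flow $z$ on $h$ is less than 1.

While $k$ is open, only users of $(1,5)$ take $h$. The flow that enters $h$ from positions below $1+\pi_k$ is therefore at most $z+\pi_k(1-z)<1$. Hence $\pi_h\ge\pi_k$.

A user of $\sigma$ who reaches node 4 on foot thus either boards $h$ or walks. By (3), he pays on average
$$8\pi_h+24(1-\pi_h)\ge15.6 .$$
So $\sigma$ costs at least $\frac12\cdot15.6+\frac12\cdot8=11.8>11$, a contradiction. ∎

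The parallel arcs and zero costs in this example are inessential. Parallel arcs disappear if we subdivide $w_{23}$, $w_{34}$ and $w_{45}$, and follow $k$ by a free walking arc. Costs become positive if we number the nodes topologically and add $j-i$ to the cost of each arc $(i,j)$, which shifts all path costs of a pair equally.

## 7. Conclusion

When the closing positions are treated as unknowns, existence reduces to a continuous fixed point problem. The discontinuity of the loading can then only close an arc earlier, at positions where no flow takes it. This cannot benefit a sincere strategy, which gives Theorem 2 of [9] whenever sincere best responses exist. Proposition 2 shows that this condition cannot simply be dropped. It holds automatically once passengers may let their preferences depend on how they arrived.

## References

1. Abdulkadiroğlu, A., Che, Y.-K., Yasuda, Y.: Expanding "choice" in school choice. Amer. Econ. J. Microeconomics 7, 1–42 (2015)
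2. Agarwal, N., Somaini, P.: Demand analysis using strategic reports: an application to a school choice mechanism. Econometrica 86, 391–444 (2018)
3. Azevedo, E.M., Leshno, J.D.: A supply and demand framework for two-sided matching markets. J. Polit. Econ. 124, 1235–1268 (2016)
4. Bogomolnaia, A., Moulin, H.: A new solution to the random assignment problem. J. Econ. Theory 100, 295–328 (2001)
5. Che, Y.-K., Kojima, F.: Asymptotic equivalence of probabilistic serial and random priority mechanisms. Econometrica 78, 1625–1672 (2010)
6. Feng, L., Sun, H., Nie, Y., Xie, J., Li, J.: Enforcing priority in schedule-based user equilibrium transit assignment. arXiv:2601.07712 (2026)
7. Hamdouch, Y.: Affectation statique et dynamique des usagers dans un réseau de transport avec capacités rigides. Ph.D. dissertation, Université de Montréal, 2002
8. Hamdouch, Y., Lawphongpanich, S.: Schedule-based transit assignment model with travel strategies and capacity constraints. Transportation Res. B 42, 663–684 (2008)
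9. Hamdouch, Y., Marcotte, P., Nguyen, S.: Capacitated transit assignment with loading priorities. Math. Program. 101, 205–230 (2004)
10. Harks, T., Jäger, S., Markl, M., Schiewe, P.: Computing user equilibria for schedule-based transit networks with hard vehicle capacities. arXiv:2406.17153 (2024)
11. Kurauchi, F., Bell, M.G.H., Schmöcker, J.-D.: Capacity constrained transit assignment with common lines. J. Math. Model. Algorithms 2, 309–327 (2003)
12. Marcotte, P., Nguyen, S.: Hyperpath formulations of traffic assignment problems. In: Marcotte, P., Nguyen, S. (eds.), Equilibrium and Advanced Transportation Modelling, Kluwer, 1998, pp. 175–199
13. Marcotte, P., Nguyen, S., Schoeb, A.: A strategic flow model of traffic assignment in static capacitated networks. Oper. Res. 52, 191–212 (2004)
14. Nguyen, S., Pallottino, S., Malucelli, F.: A modeling framework for passenger assignment on a transport network with timetables. Transportation Sci. 35, 238–249 (2001)
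15. Simon, L.K., Zame, W.R.: Discontinuous games and endogenous sharing rules. Econometrica 58, 861–872 (1990)
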